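# Optimal Dwell Time for Supervisory Switching Control without Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a supervisor must keep a candidate controller in the loop to decide whether it stabilizes a partially observed linear plant, when the state left by earlier controllers is arbitrary. Existing fixed-length tests subtract the inherited transient using an exact model. We ask what that model is worth. We give a test that uses no model, and show that the optimal dwell time for closed loops of order $d$ is $2\kappa d$, up to an additive logarithmic term. The constant is explicit, with $2\kappa\approx1.79/\varepsilon_a$ for a small instability margin $\varepsilon_a$. For one output and weakly observed unstable modes, we prove a doubling law for each individual loop: arbitrarily small model uncertainty doubles the optimal dwell time, and having no model costs nothing more. With many outputs, the same uncertainty can raise the dwell time from order $\log d$ to at least $d$. As an application, we select a near-optimal controller among $N$ black-box candidates by trying each once.

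## 1 Introduction

This paper determines the time needed to test a controller for stability on a system that cannot be reset. In supervisory switching control, a higher-level policy inserts candidate controllers into the loop and judges them from measured outputs [4, 5]. Some candidates destabilize the plant. A new candidate may therefore inherit an enormous state, whose transient can make a stable loop look unstable or hide an unstable mode.

Sun and Jadbabaie first handled this by lengthening the episodes as the state grows [2]. In [1] they introduced an instability criterion whose episode length and error probability do not depend on the inherited state. It reconstructs that state from the candidate model and subtracts its free response. This decouples the episodes and permits a bandit analysis, which they later extended to evaluate several models at once [3]. The subtraction requires the true plant to equal a listed model. Otherwise it generally leaves an error proportional to the inherited state, and no fixed threshold works. Since a finite covering only approximates the plant, we ask:

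*Can stability be tested in a fixed time, from every initial state, without an exact model? If so, how much longer does it take?*

Several works address neighboring questions. Li et al. [6] discard black-box controllers that violate a known bound on the fully observed state, but passing this check for one episode does not certify stability. Müller and Elliott [7] study the effect of the initial condition on scalar unit-root tests. Juditsky and Nemirovski [8] detect oscillations in the presence of a nuisance with known frequencies, and Ostrovskii [9] estimates and detects signals that obey an unknown recurrence. In our problem the nuisance has both unknown modes and unbounded amplitude.

**Contributions.** We give an instability criterion that needs no model, no bound on the state and no stability margin (Criterion 1). Its dwell time is optimal over all loops of order $d$, including the leading constant (Theorem 4). We then compare it, loop by loop, with the best test that knows the model (Theorem 5). This gives the doubling law, and shows that the dimension-free episode length of [1] cannot in general survive any model uncertainty. A second criterion estimates steady-state cost and yields a model-free supervisor (Corollary 6).

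Several ingredients are classical. Our statistic is Capon's spectral estimator [10], regularized and evaluated outside the unit circle; a version for damped modes appears in [11]. Commuting two filters is a device from Nemirovski's work on adaptive filtering [17]. Our one-pole extremal function belongs to the theory of polynomials with a prescribed zero [12]. Passing from potentials to holomorphic functions through the Ohsawa–Takegoshi theorem [13] is Demailly's idea [14]. The factor two recalls the $2d$ samples of Prony's method, although the quantity that doubles here can be far larger than $d$.

## 2 Problem Settings

We use the closed-loop description of [1]. During one episode, the plant and the active controller form a loop $M=(C,A,B)$:

$$x_1=x+w_0,\qquad x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\eta_t .$$

The probing input $u_t\sim\mathcal N(0,\sigma_u^2I)$ and the noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $\eta_t\sim\mathcal N(0,\sigma_\eta^2I_{d_y})$ are all independent, with $\sigma_w,\sigma_\eta>0$. The inherited state $x$ is arbitrary. The *order* of $M$ is the dimension of $x$. For stable $M$, let $J(M)=\lim_t\mathbb E\|y_t\|^2$ be its steady-state cost.

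Fix $\varepsilon_a\in(0,1]$, $\varepsilon_c>0$, $\delta\in(0,1/3]$ and $\Theta\ge\sigma_\eta^2$, and put $R=1+\varepsilon_a$.

**Definition 1.** The class $\mathcal S_d$ consists of the stable loops of order at most $d$ with $J(M)<\Theta$. A loop of any order is *explosive* if $Av=\lambda v$ for some complex unit vector $v$, with $|\lambda|\ge R$ and $\|Cv\|\ge\varepsilon_c$.

The last condition is quantitative detectability. If the $\nu$-step observability matrix has least singular value $\varepsilon$, as in the strict observability of [1], then $\|Cv\|\ge\varepsilon/(\sqrt\nu\,|\lambda|^{\nu-1})$.

**Definition 2.** A test of length $\tau$ is a possibly randomized rule that accepts or rejects $(u_t,y_t)_{t=1}^\tau$. It is *valid* for a class $\mathcal M$ if, for every $x$, it accepts each loop of $\mathcal M$ and rejects each explosive loop with probability at least $1-\delta$. The *optimal dwell time* $\tau_\star(\mathcal M)$ is the least length of a valid test.

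An exact model corresponds to $\mathcal M=\{M\}$, and no model to $\mathcal M=\mathcal S_d$. A model with tolerance $\varrho$ corresponds to

$$\mathcal U(M,\varrho)=\{(C,A+\Delta,B):\|\Delta\|_{\rm op}\le\varrho\}.$$

**Notations.** The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants unless stated otherwise. We set

$$\ell=\frac1{\varepsilon_a}\log\frac{2d\,\Theta}{\varepsilon_a\delta\min(\sigma_\eta^2,\varepsilon_c^2\sigma_w^2)},\qquad \beta=\frac{\varepsilon_c\sigma_w}{\sigma_\eta\sqrt{\varepsilon_a}} .$$

Here $\ell$ is the logarithmic error term in our bounds, and $\beta$ is the signal-to-noise ratio of the weakest mode to be detected. We identify $q\in\mathbb C^m$ with the polynomial $\sum_{b<m}q_bz^b$, and $\|q\|$ is its Euclidean norm. The distance from a complex vector to a real subspace means the distance to its complexification.

## 3 Algorithm Design and Evaluation Criteria

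Let $m=\lceil\tau/2\rceil$. Both criteria use only the output Hankel matrix of the episode,

$$H=(y_{a+b+1})_{0\le a,b<m}\in\mathbb R^{md_y\times m}.$$

> **Algorithm 1: Model-free supervisor**
> 1. For $j=1,\dots,N$, apply controller $j$ for $\tau$ steps and evaluate Criteria 1 and 2.
> 2. Among the controllers accepted by Criterion 1, commit to one with the smallest estimated cost.

### 3.1 Criterion 1: Instability Detection

We first measure how long a stable transient can imitate an explosive mode. For a monic polynomial $p$, let $\mathcal V_m(p)\subset\mathbb C^m$ consist of the first $m$ terms of the solutions of the recurrence with characteristic polynomial $p$. Its annihilator is the space of multiples of $p$ of degree less than $m$. By duality,

$$E_m(p,\lambda):=\operatorname{dist}\big((\lambda^{t-1})_{t=1}^m,\mathcal V_m(p)\big)=\max\{|q(\lambda)|:\ p\mid q,\ \deg q<m,\ \|q\|\le1\}. \tag{1}$$

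Multiplying $q$ by $z$ shows that

$$E_{m+1}(p,\lambda)\ge|\lambda|\,E_m(p,\lambda). \tag{2}$$

**Definition 3.** Let $M$ be stable of order $d$, and let $p$ be the characteristic polynomial of $A$. The *masking time* $m_0$ of $M$ is the least $m$ such that $E_m(p,\lambda)\ge1$ for all $|\lambda|\ge R$.

Clearly $m_0\ge d+1$. For an upper bound, define for $k>1$

$$F(k)=k\log\frac{R+1+S}{2\sqrt{1-\alpha^2}}-\log\frac{\alpha(R+1)+S}{\varepsilon_a\sqrt{1-\alpha^2}},\qquad \alpha=\frac1k,\quad S=\sqrt{\varepsilon_a^2+4\alpha^2R}. \tag{3}$$

Appendix A shows that $F$ has a unique zero $\kappa$, that $1<\kappa<3/\varepsilon_a$, and that $\kappa\varepsilon_a\to0.895\ldots$ as $\varepsilon_a\to0$.

**Proposition 1.** *If a stable loop has poles $\mu_1,\dots,\mu_d$, then*

$$m_0\le\sum_{j=1}^d\min\Big\{\kappa,\frac{1+|\mu_j|}{1-|\mu_j|}\Big\}+O\Big(\frac1{\varepsilon_a}\log\frac{2d}{\varepsilon_a}\Big).$$

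The maximizer in (1) is a filter that removes the transient and passes the mode $\lambda$. Since $p$ is unknown, we look for such a filter in the data. With $a_\lambda=(1,\lambda,\dots,\lambda^{m-1})^\top$, put

$$K(\lambda)=a_\lambda^*(H^\top H+\theta I)^{-1}a_\lambda=\max_{q\ne0}\frac{|q(\lambda)|^2}{\|Hq\|^2+\theta\|q\|^2}. \tag{4}$$

> **Criterion 1: Instability detection**
> 1. Set $\theta=m^2\Theta/\delta$ and $\Lambda=7/(\delta\varepsilon_c\sigma_w\sqrt\theta)$.
> 2. Accept if $K(\lambda)\ge\Lambda$ for all complex $\lambda$ with $|\lambda|\ge R$. Otherwise reject.

Step 2 concerns a polynomial of degree $2m-2$ in two real variables, so it takes polynomially many arithmetic operations [16].

**Proposition 2.** *For every inherited state, Criterion 1 satisfies the following.*

- *For every $\tau$, it rejects each explosive loop with probability at least $1-\delta$.*
- *It accepts $M\in\mathcal S_d$ with probability at least $1-\delta$ whenever $\tau\ge2m_0+C_0\ell$, where $C_0$ is an absolute constant.*

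Propositions 1 and 2 are proved in Appendices B and C.

**Remark 1.** The criterion uses neither $M$ nor its order. The rejection guarantee uses only the randomness of $w_0$, and holds for any other disturbances independent of $w_0$. A dynamic controller whose internal state receives no noise can be randomized once, at the switch.

### 3.2 Criterion 2: Cost Estimation

However large the transient is, it contributes a matrix of rank at most $d$ to $H$. We therefore discard the $d$ largest singular values.

> **Criterion 2: Cost estimation**
>
> Return $\widehat J=m^{-2}\sum_{j>d}\sigma_j(H)^2$.

**Proposition 3.** *Let $M$ be stable of order at most $d$. Suppose the $\mathcal H_\infty$ norm from the unit-variance versions of $(u,w,\eta)$ to $y$ is at most $\zeta$. For every inherited state, with probability at least $1-\delta$,*

$$|\widehat J-J(M)|\lesssim\zeta^2\left(\sqrt{\frac{d_y\log(1/\delta)}\tau}+\frac{d\,(d_y+\log(\tau/\delta))}\tau\right). \tag{5}$$

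The proof is in Appendix D.

## 4 Main Results

We first determine the optimal dwell time when no model is available.

**Theorem 4.** *If $\Theta\ge d_y\sigma_\eta^2+\varepsilon_c^2\sigma_w^2/\varepsilon_a$, then*

$$|\tau_\star(\mathcal S_d)-2\kappa d|\lesssim\ell .$$

*Criterion 1 attains the upper bound, which does not need the condition on $\Theta$.*

The next theorem measures the value of an exact model for an individual loop.

**Theorem 5.** *Let $M\in\mathcal S_d$ have order $d$ and masking time $m_0$.*

*(a) Suppose $d_y=1$, $(C,A)$ is observable, and $\beta\sqrt{m_0}\le1/250$. Then, for all sufficiently small $\varrho>0$,*

$$|\tau_\star(\{M\})-m_0|\lesssim\ell,\qquad|\tau_\star(\mathcal U(M,\varrho))-2m_0|\lesssim\ell .$$

*Criterion 1 attains the second dwell time without knowing $M$.*

*(b) Suppose $C=I$, $\|A\|_{\rm op}\le1/2$, $A$ has a cyclic vector, and $\beta\sqrt d\le1/250$. Then $\tau_\star(\{M\})\lesssim\ell$, while $\tau_\star(\mathcal U(M,\varrho))\ge d+2$ for every $\varrho>0$.*

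*Proof sketch.* The model-free upper bounds follow from Propositions 1 and 2. For the lower bounds, write the response of an explosive mode as a random multiple of $\lambda^t$ plus a stationary process. The first part can be hidden whenever $\lambda^t$ is close to a space of transients that the test must tolerate. The second is hidden by the measurement noise in Theorem 5, and is reproduced exactly by a stable mode in Theorem 4.

With an exact single-output model, the tolerated space is $\mathcal V_\tau(p)$. A model error of size $1/n$ acting on a state of size $n$ enlarges it to $\mathcal V_\tau(p^2)$. It remains to show that doubling every pole doubles the masking time. This amounts to taking the square root of a filter, which the Ohsawa–Takegoshi theorem allows at polynomial cost. The full proofs are in Appendix E. ∎

If the parameters are fixed except that $1/\varepsilon_c$ and $\Theta$ grow polynomially in $d$, then $\ell$ has order $\log d$. Since $m_0>d$, the ratio of the two dwell times in (a) tends to two.

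**Remark 2.** The conditions on $\beta$ say that the test must catch modes too weak to be seen before they grow. For fixed $\varepsilon_a$ and noise levels, they ask that $\varepsilon_c$ be at most a small multiple of $d^{-1/2}$. This is the natural scale for one output: if $A$ is normal and $\|C\|=1$, then $|Cv|^2$ averages $1/d$ over an orthonormal eigenbasis. We do not claim the doubling law for larger $\beta$.

**Corollary 6.** *Suppose each of the $N$ closed loops has order at most $d$ and is either explosive or stable as in Proposition 3, and that at least one is stable. Set $\Theta=2d_y\zeta^2$ and use $\delta/(2N)$ in place of $\delta$. Choose $\tau\ge2\kappa d+C_1\ell$, for an absolute constant $C_1$, large enough that the error bound in (5) is at most $\gamma/2$. With probability at least $1-\delta$, Algorithm 1 accepts exactly the stabilizing controllers and commits to one whose cost is within $\gamma$ of the best.*

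*Proof.* Apply Propositions 1–3 conditionally on the inherited state of each episode, and take a union bound. ∎

With the other parameters fixed, this takes $O(N\log N)$ steps. The algorithm of [1] takes $O(N\log^2N)$ steps with exact models, and [3] can take fewer by testing several exact models at once. We claim no improvement in transient energy. Our lower bounds concern tests in the sense of Definition 2, not every possible supervisor.

## 5 Numerical Example

Solving (3) gives the optimal number of samples per state dimension.

| $\varepsilon_a$ | $1$ | $0.1$ | $0.01$ |
|---|---|---|---|
| $2\kappa$ | $2.78$ | $18.8$ | $180$ |

These values are approached by loops whose poles cluster near $1$. Fast poles are cheaper. If all poles have modulus at most $1/2$, Propositions 1 and 2 show that $6d+O(\ell)$ samples suffice for every $\varepsilon_a$.

## 6 Conclusion

A candidate controller can be evaluated in a fixed time, from any inherited state, without a model. For one output and weak unstable modes, an exact model halves this time, while an approximate model does no better than none, up to logarithmic terms. It remains open to determine the dwell time of an individual loop with several outputs, and to treat strongly observed unstable modes loop by loop.

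## References

1. H. Sun and A. Jadbabaie. Online learning for supervisory switching control. arXiv:2603.14762, 2026.
2. H. Sun and A. Jadbabaie. A least-square method for non-asymptotic identification in linear switching control. *IEEE CDC*, 2024.
3. H. Sun and A. Jadbabaie. Finite-time analysis of supervisory switching control via graph-structured model evaluation. arXiv:2611.36397, 2026.
4. A. S. Morse. Supervisory control of families of linear set-point controllers, Part I. *IEEE Trans. Automat. Control* 41, 1996.
5. J. P. Hespanha. Tutorial on supervisory control. *IEEE CDC* workshop notes, 2001.
6. Y. Li, J. A. Preiss, N. Li, Y. Lin, A. Wierman and J. S. Shamma. Online switching control with stability and regret guarantees. *L4DC*, 2023.
7. U. K. Müller and G. Elliott. Tests for unit roots and the initial condition. *Econometrica* 71, 2003.
8. A. Juditsky and A. Nemirovski. On detecting harmonic oscillations. *Bernoulli* 21, 2015.
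9. D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv preprint, 2024.
10. J. Capon. High-resolution frequency-wavenumber spectrum analysis. *Proc. IEEE* 57, 1969.
11. P. Stoica and T. Sundin. Nonparametric NMR spectroscopy. *J. Magn. Reson.* 152, 2001.
12. M. Lachance, E. B. Saff and R. S. Varga. Inequalities for polynomials with a prescribed zero. *Math. Z.* 168, 1979.
13. T. Ohsawa and K. Takegoshi. On the extension of $L^2$ holomorphic functions. *Math. Z.* 195, 1987.
14. J.-P. Demailly. Regularization of closed positive currents and intersection theory. *J. Algebraic Geom.* 1, 1992.
15. B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.
16. J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13, 1992.
17. A. Nemirovski. *Topics in Non-Parametric Statistics*. Saint-Flour lecture notes, Springer, 2000.

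## A Mathematical Preliminaries

We use three probabilistic facts. First, if a Borel set $W$ meets every line parallel to a fixed nonzero vector in a set of diameter at most $a$, then Fubini's theorem gives

$$\Pr(w_0\in W)\le\frac{a}{\sqrt{2\pi}\,\sigma_w}. \tag{6}$$

Second, for $Q\succeq0$ and a standard Gaussian vector $g$, Lemma 1 of [15] gives

$$\Pr\big(|g^\top Qg-\operatorname{tr}Q|>2\|Q\|_F\sqrt s+2\|Q\|_{\rm op}s\big)\le2e^{-s}. \tag{7}$$

Third, Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

We also need the one-variable case of the Ohsawa–Takegoshi extension theorem.

**Proposition 7** ([13]). *Let $\varphi$ be subharmonic on $\mathbb C$, with $\varphi(\lambda)>-\infty$. There is an entire function $f$ with $f(\lambda)=e^{\varphi(\lambda)}$ and*

$$\int_{\mathbb C}\frac{|f(z)|^2e^{-2\varphi(z)}}{(1+|z-\lambda|^2)^2}\,d^2z\lesssim1 .$$

For $T\ge0$, let $\mathcal A(p,T)$ be the set of subharmonic functions $\varphi$ on $\mathbb C$ such that $\varphi\le T\log^+|z|$ everywhere and $\varphi-\log|p|$ is bounded above near each root of $p$. The sum of members of $\mathcal A(p,T)$ and $\mathcal A(p',T')$ lies in $\mathcal A(pp',T+T')$.

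**Lemma 8.** *Let $|\lambda|\ge1$.*

*(i) If $\varphi\in\mathcal A(p,T)$ and $m\ge T+3$, then $E_m(p,\lambda)\gtrsim e^{\varphi(\lambda)}/\sqrt m$.*

*(ii) For $m\ge3$, we have $E_{2m-5}(p^2,\lambda)\lesssim m^{3/2}E_m(p,\lambda)^2$.*

*Proof.* (i) We may assume $\varphi(\lambda)>-\infty$. Take $f=\sum_jf_jz^j$ from Proposition 7. Since $|f/p|^2$ is integrable near each root of $p$, the function $f/p$ is entire. For $|z|\ge1$ we have $e^{-2\varphi}\ge|z|^{-2T}$ and $1+|z-\lambda|^2\le5|\lambda z|^2$. Integrating in polar coordinates gives

$$\sum_j|f_j|^2\int_1^\infty r^{2j-2T-3}\,dr\lesssim|\lambda|^4 .$$

The integral diverges for $j\ge T+1$ and is at least $1/(2T+2)$ otherwise. Thus $f$ is a polynomial of degree less than $T+1$, and $\|f\|\lesssim\sqrt m\,|\lambda|^2$. Use $q=z^2f/\|f\|$ in (1).

(ii) Let $q$ attain $E_n(p^2,\lambda)$, where $n=2m-5$. We may assume $q(\lambda)\ne0$. By Cauchy–Schwarz, $|q(z)|\le\sqrt n\max(1,|z|)^{n-1}$. Hence $\frac12\log(|q|/\sqrt n)\in\mathcal A(p,m-3)$, and (i) applies. ∎

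We now solve the extremal problem for one pole at $1$.

**Lemma 9.** *For $k>1$, the class $\mathcal A(z-1,k)$ has a largest element $\varphi_k$. The function $\varphi_k-\log|z-1|$ is continuous and subharmonic on $\mathbb C$, and $\min_{|\lambda|\ge R}\varphi_k(\lambda)=\varphi_k(R)=F(k)$.*

*Proof.* Put $\alpha=1/k$ and $\Gamma=\{e^{is}:|\sin(s/2)|\ge\alpha\}$. The endpoints of this arc are the zeros of $(z-1)^2+4\alpha^2z$. Let $S(z)$ be the square root of this polynomial that is analytic off $\Gamma$ and asymptotic to $z$ at infinity. It is positive on $[0,\infty)$. Define

$$\varphi_k(z)=k\log\left|\frac{z+1+S}{2\sqrt{1-\alpha^2}}\right|-\log\left|\frac{\alpha(z+1)+S}{\sqrt{1-\alpha^2}\,(z-1)}\right| .$$

We have the identities

$$(z+1)^2-S^2=4(1-\alpha^2)z,\qquad S^2-\alpha^2(z+1)^2=(1-\alpha^2)(z-1)^2 .$$

Together with $S(0)=1$ and $S(1)=2\alpha$, they show that neither numerator vanishes. So $\varphi_k-\log|z-1|$ is harmonic off $\Gamma$, and $\varphi_k-k\log|z|$ is bounded at infinity.

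On $\Gamma$ we have $S^2/z\le0\le(z+1)^2/z$. Thus $S$ and $z+1$ are orthogonal as plane vectors, and changing the sign of $S$ preserves the modulus of each numerator. By the identities, both logarithms vanish there. Hence $\varphi_k$ extends continuously by zero to $\Gamma$.

Let $G=S/(z-1)$. Differentiating at $z=re^{is}$ gives

$$r\,\partial_r\varphi_k=\frac k2(1+\operatorname{Re}G),\qquad\partial_s\varphi_k=-\frac k2\operatorname{Im}G,\qquad G^2=1+\frac{4\alpha^2}{z+z^{-1}-2}.$$

The value $G^2$ can lie in $(-\infty,0]$ only on the unit circle. Since $G(\infty)=1$ and $G(0)=-1$, the real part of $G$ is positive outside the circle and negative inside. So $\varphi_k-\frac k2\log|z|$ vanishes on $\Gamma$ and is nonnegative near the interior points of $\Gamma$. This gives the sub-mean inequality at those points. The endpoints are removable by continuity. Therefore $\varphi_k$ and $\varphi_k-\log|z-1|$ are subharmonic.

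If $|z|>1$ and $\operatorname{Im}z>0$, then $\operatorname{Im}G^2<0$, and so $\operatorname{Im}G<0$. By symmetry and continuity, for $r\ge1$ the value $\varphi_k(re^{is})$ is nondecreasing in both $r$ and $|s|\in[0,\pi]$. This locates the minimum at $R$. It also gives $\varphi_k\le\varphi_k(-1)=0$ on the unit circle, so $\varphi_k\le k\log^+|z|$ by the maximum principle.

Finally, let $\varphi\in\mathcal A(z-1,k)$. Then $\varphi-\varphi_k$ is subharmonic and bounded above off $\Gamma\cup\{1\}$, with upper limit at most zero on $\Gamma$. The singularities at $1$ and $\infty$ are removable, so $\varphi\le\varphi_k$. ∎

**The constant $\kappa$.** For $k'>k$, the function $\varphi_k+(k'-k)\log^+|z|$ lies in $\mathcal A(z-1,k')$. Hence $F$ is strictly increasing. From (3), $F(1^+)=\log(\varepsilon_a/2)<0$. At $k=3/\varepsilon_a$ we have $\varepsilon_a\le S\le2\varepsilon_a$, so $F(k)\ge3\log2-\log(9/\sqrt8)>0$. Thus $\kappa$ exists, is unique, and lies in $(1,3/\varepsilon_a)$.

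For fixed $a>0$ and $\varepsilon_a\to0$,

$$F(2a/\varepsilon_a)\to a+\sqrt{1+a^2}-\operatorname{arsinh}(1/a).$$

The limit is strictly increasing and vanishes at $a=0.4477\ldots$. Hence $\kappa\varepsilon_a\to0.895\ldots$.

## B Proof of Proposition 1

For each pole $\mu$ we construct two potentials that are nonnegative on $\{|z|\ge R\}$.

Let $P_\mu$ be the harmonic measure of the unit circle seen from $\mu$, and let $\psi=\varphi_\kappa-\log|z-1|$. The function

$$\varphi(z)=\log|z-\mu|+\int\psi(ze^{-is})\,dP_\mu(e^{is})$$

is subharmonic, and its second term is continuous. For $|z|>1$, harmonicity gives $\int\log|z-e^{is}|\,dP_\mu=\log|z-\mu|$, so

$$\varphi(z)=\int\varphi_\kappa(ze^{-is})\,dP_\mu(e^{is}).$$

By Lemma 9, $\varphi\le\kappa\log|z|$ for $|z|>1$, and $\varphi\ge F(\kappa)=0$ for $|z|\ge R$. The maximum principle gives $\varphi\le0$ in the disk. Thus $\varphi\in\mathcal A(z-\mu,\kappa)$.

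For the second potential, put $T_\mu=(1+|\mu|)/(1-|\mu|)$. Take $\log|(z-\mu)/(1-\bar\mu z)|$ in the disk and $T_\mu\log|z|$ outside. Both vanish on the circle, where the inner radial derivative is $(1-|\mu|^2)/|z-\mu|^2\le T_\mu$. The glued function is therefore subharmonic, and it lies in $\mathcal A(z-\mu,T_\mu)$.

Choose for each pole the potential with the smaller growth rate, and add them. The sum lies in $\mathcal A(p,T)$ with $T=\sum_j\min(\kappa,T_{\mu_j})\le3d/\varepsilon_a$. For $m=\lceil T\rceil+3$, Lemma 8(i) gives $E_m(p,\lambda)\gtrsim m^{-1/2}$ for all $|\lambda|\ge R$. By (2), a further $O(\varepsilon_a^{-1}\log m)$ samples raise this to $1$. ∎

## C Proof of Proposition 2

**Case 1: the loop is explosive.** Take $(\lambda,v)$ from Definition 1. One of $\operatorname{Re}Cv$ and $\operatorname{Im}Cv$ has norm at least $\varepsilon_c/\sqrt2$. After multiplying $v$ by a phase, there is thus a real unit vector $h$ such that $h^\top Cv$ is real and at least $\varepsilon_c/\sqrt2$. Condition on everything except $w_0$, and write $H(w)$ for the Hankel matrix when $w_0=w$.

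Suppose the criterion accepts $w$. Split a maximizer of (4) as $q_1+iq_2$ with $q_1,q_2$ real. The denominator is the sum of the two corresponding denominators, and the numerator is at most $2|q_1(\lambda)|^2+2|q_2(\lambda)|^2$. So there is a real $q$ with

$$|q(\lambda)|=1,\qquad\|H(w)q\|^2+\theta\|q\|^2\le2/\Lambda. \tag{8}$$

After a change of sign, $\arg q(\lambda)$ is within $\pi/8$ of $j\pi/4$ for some $j\in\{0,1,2,3\}$. Let $W_j$ be the set of all $w$ that have such a $q$. It is closed, because (8) bounds $q$.

Take $w,w'\in W_j$ with filters $q,q'$. Define the real linear functional

$$\mathcal L(x)=h^\top C\,q(A)q'(A)\,x .$$

The Hankel matrix of the scalar sequence $h^\top y_t$ is symmetric. Therefore

$$\mathcal L(w-w')=(q'\otimes h)^\top H(w)q-(q\otimes h)^\top H(w')q' .$$

By Cauchy–Schwarz and (8),

$$|\mathcal L(w-w')|\le\|q'\|\,\|H(w)q\|+\|q\|\,\|H(w')q'\|\le\frac2{\Lambda\sqrt\theta}.$$

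Let $v_j=\operatorname{Re}(i^{-j}v)$, so $\|v_j\|\le1$. The argument of $q(\lambda)q'(\lambda)$ is within $\pi/4$ of $j\pi/2$. Hence

$$\mathcal L(v_j)=h^\top Cv\cdot\operatorname{Re}\big(i^{-j}q(\lambda)q'(\lambda)\big)\ge\varepsilon_c/2 .$$

If $W_j$ is nonempty, it follows that $v_j\ne0$ and that $W_j$ meets every line parallel to $v_j$ in a set of diameter at most $4/(\varepsilon_c\Lambda\sqrt\theta)$. By (6) and a union bound over $j$, the acceptance probability is at most

$$\frac{16}{\sqrt{2\pi}\,\sigma_w\varepsilon_c\Lambda\sqrt\theta}\le\delta .$$

**Case 2: $M\in\mathcal S_d$.** Draw $\tilde x_1$ independently from the stationary state distribution. Let $\xi_t$ be the output obtained from $\tilde x_1$ with the same subsequent inputs and noises. Then $\xi$ is stationary, $\mathbb E\|\xi_t\|^2=J(M)$, and

$$y_t=CA^{t-1}(x_1-\tilde x_1)+\xi_t. \tag{9}$$

Let $H_\xi$ be the Hankel matrix of $\xi$. By Markov's inequality, $\|H_\xi\|_F^2\le\theta$ with probability at least $1-\delta$. If $p\mid q$, then $q(A)=0$ and $Hq=H_\xi q$. On this event, (1) and (4) give $K(\lambda)\ge E_m(p,\lambda)^2/(2\theta)$ for all $\lambda$.

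Write $m=m_0+j$ with $j\ge0$. By (2), the criterion accepts provided that

$$R^{2j}\ge2\theta\Lambda=\frac{14\,m\sqrt\Theta}{\delta^{3/2}\varepsilon_c\sigma_w}.$$

We have $m\le m_0(1+j)\le m_0R^j/\varepsilon_a$, and $\log m_0\lesssim\log(2d/\varepsilon_a)$ by Proposition 1. So the inequality holds whenever $j$ exceeds an absolute multiple of $\ell$. ∎

## D Proof of Proposition 3

By (9), $H-H_\xi$ has rank at most $d$. The Eckart–Young theorem and the inequality $\sigma_j(H)\ge\sigma_{j+d}(H_\xi)$ give

$$\|H_\xi\|_F^2-2d\|H_\xi\|_{\rm op}^2\le m^2\widehat J\le\|H_\xi\|_F^2 .$$

Put $n=2m-1$. The covariance of $(\xi_1,\dots,\xi_n)$ is at most $\zeta^2I$. The quantity $m^{-2}\|H_\xi\|_F^2$ is an average of the $\|\xi_t\|^2$ with weights at most $1/m$. It is thus a Gaussian quadratic form with

$$\operatorname{tr}Q=J(M)\le d_y\zeta^2,\qquad\|Q\|_{\rm op}\le\zeta^2/m,\qquad\|Q\|_F^2\le d_y\zeta^4/m .$$

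By (7), its deviation from $J(M)$ satisfies the bound (5) with probability at least $1-\delta/2$.

Next, $H_\xi$ is a submatrix of $(\xi_{1+((a+b)\bmod n)})_{0\le a,b<n}$, which is block circulant up to a column permutation. Hence

$$\|H_\xi\|_{\rm op}\le\max_{0\le j<n}\Big\|\sum_{t=1}^ne^{2\pi ijt/n}\xi_t\Big\| .$$

The real and imaginary parts of each sum have covariance at most $n\zeta^2I_{d_y}$. By (7) and a union bound, $\|H_\xi\|_{\rm op}^2\lesssim n\zeta^2(d_y+\log(n/\delta))$ with probability at least $1-\delta/2$. Combining these bounds gives (5). ∎

## E Proofs of Theorems 4 and 5

### Part 1: A test that knows the model

Let $V_0=\{(CA^{t-1}x)_{t=1}^\tau:x\text{ real}\}$ be the space of free responses of $M$.

**Lemma 10.** *Let $M\in\mathcal S_d$ and $D\ge2\sqrt{\tau\Theta}/(\delta^{3/2}\varepsilon_c\sigma_w)$. If $\operatorname{dist}((\lambda^{t-1}b)_{t=1}^\tau,V_0)\ge D\|b\|$ for all $|\lambda|\ge R$ and $b\in\mathbb C^{d_y}$, then $\tau_\star(\{M\})\le\tau$.*

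*Proof.* Accept when $\operatorname{dist}(y,V_0)^2\le\tau\Theta/\delta$. By (9) and Markov's inequality, $M$ is accepted with probability at least $1-\delta$.

For an explosive loop, the free response from one of $\operatorname{Re}v$ and $\operatorname{Im}v$ has distance at least $D\varepsilon_c/\sqrt2$ from $V_0$. Condition on everything except $w_0$. On each line in that direction, the accepted values of $w_0$ have diameter at most $2\sqrt{2\tau\Theta/\delta}/(D\varepsilon_c)$. Now apply (6). ∎

### Part 2: Two tools for the lower bounds

The first tool hides an explosive mode. Fix $|\lambda|\ge R$ and a real unit vector $h\in\mathbb R^{d_y}$, and put $c=\sqrt2\,\varepsilon_c$. Consider

$$\chi_1=Z_0+\omega_0,\qquad\chi_{t+1}=\lambda\chi_t+\omega_t,\qquad\text{with output }c\,h\operatorname{Re}\chi_t, \tag{10}$$

where the $\omega_t$ have independent $\mathcal N(0,\sigma_w^2)$ real and imaginary parts. As a real system of order two, it has the eigenvector $(1,-i)/\sqrt2$, with eigenvalue $\lambda$ and output of norm $\varepsilon_c$. Adding its output to that of any loop therefore gives an explosive loop. We can write

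$$\chi_t=\lambda^{t-1}(Z_0+Z)-r_t,\qquad Z=\sum_{s\ge0}\lambda^{-s}\omega_s,\qquad r_t=\sum_{s\ge t}\lambda^{t-1-s}\omega_s .$$

Here $\mathbb E|Z|^2\le4\sigma_w^2/\varepsilon_a$ and $\mathbb E(\operatorname{Re}r_t)^2\le\sigma_w^2/(2\varepsilon_a)$. Let $\bar r=(-c\,h\operatorname{Re}r_t)_{t=1}^\tau$ be the stationary part of the output.

**Lemma 11.** *Let $V\subset(\mathbb R^{d_y})^\tau$ be a subspace, and suppose $D=\operatorname{dist}((\lambda^{t-1}h)_{t=1}^\tau,V)$ satisfies $\beta D\le1/250$. There are a random $Z_0$ and a random $g\in V$, independent of all inputs and noises, such that*

$$\mathrm{TV}(\eta+c\,h\operatorname{Re}\chi,\ \eta+g+\bar r)\le\frac1{10},\qquad\mathrm{TV}(\eta+g+\bar r,\ \eta+g)\le\frac{\beta\sqrt\tau}2 .$$

*Proof.* Write $(\lambda^{t-1}h)_t=f+e$, with $f$ in the complexification of $V$ and $\|e\|=D$. Give $Z_0$ independent centered Gaussian real and imaginary parts of variance $50\,\mathbb E|Z|^2$. Set

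$$g=c\operatorname{Re}(Z_0f),\qquad Z'=Z_0+Z,\qquad\eta'=\eta+c\operatorname{Re}(Z'e).$$

Then $\eta+c\,h\operatorname{Re}\chi=\eta'+c\operatorname{Re}(Z'f)+\bar r$. So the first two random vectors are the same function of $(\omega,Z',\eta')$ and of $(\omega,Z_0,\eta)$, respectively. By the chain rule for Gaussian shifts, the divergence between these triples is at most

$$\frac1{100}+\frac{c^2D^2\,\mathbb E|Z'|^2}{2\sigma_\eta^2}\le\frac1{100}+404\,\beta^2D^2\le\frac1{50}.$$

For the second pair, conditioning on $(g,\omega)$ bounds the divergence by $\mathbb E\|\bar r\|^2/(2\sigma_\eta^2)\le\beta^2\tau/2$. Pinsker's inequality gives both claims. ∎

The second tool describes the transients that an inexact model must tolerate. For a real vector $x^\circ$, let $V(x^\circ)$ be the space of sequences

$$g_t=CA^{t-1}x+\sum_{s=0}^{t-2}CA^{t-2-s}\Delta A^sx^\circ,\qquad1\le t\le\tau, \tag{11}$$

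as $x$ and $\Delta$ range over real vectors and matrices. Let $y^{(n)}$ be the output of $M$ from the inherited state $nx^\circ$.

**Lemma 12.** *Suppose that, for some $\varrho>0$, a test accepts every loop of $\mathcal U(M,\varrho)$ from every state with probability at least $1-\delta$. For every random $g\in V(x^\circ)$ independent of the inputs and noises,*

$$\liminf_{n\to\infty}\Pr\big(\text{the test accepts }(u,y^{(n)}+g)\big)\ge1-\delta .$$

*If $d_y=1$ and $(C,A)$ is observable, then for some $x^\circ$ the space $V(x^\circ)$ contains all real elements of $\mathcal V_\tau(p^2)$.*

*Proof.* First fix $g$, given by $(x,\Delta)$. The loop $(C,A+\Delta/n,B)$ started from $nx^\circ+x$ has free response $nCA^{t-1}x^\circ+g_t+o(1)$. Given $u$, its output and $y^{(n)}+g$ are Gaussian. The difference of their means tends to zero, and their covariances have the same positive definite limit. So their total variation distance tends to zero. This proves the claim for fixed $g$, and Fatou's lemma extends it to random $g$.

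For the second claim, observability makes $x\mapsto p(z)C(zI-A)^{-1}x$ a bijection onto the real polynomials of degree less than $d$. Choose $x^\circ$ with image $1$, and take $\Delta=LC$ for a column vector $L$. Extending (11) to all $t$ gives

$$\sum_{t\ge1}g_tz^{-t}=C(zI-A)^{-1}x+\frac{C(zI-A)^{-1}L}{p(z)} .$$

As $x$ and $L$ vary, these are all the real strictly proper fractions with denominator $p^2$. Their coefficient sequences are exactly the real solutions of the recurrence for $p^2$. ∎

Below we rule out valid tests of one length, which also rules out all shorter lengths. A valid test remains valid for an independent random inherited state.

### Part 3: Proof of Theorem 4

The upper bound follows from Propositions 1 and 2. Since $\kappa\lesssim\ell$, we may assume $d\ge2$ for the lower bound.

Put $\tau_1=\lfloor2\kappa(d-1)\rfloor+1$. Let $q\neq0$ be a multiple of $(z-1)^{2d-2}$ with $\deg q<\tau_1$ and $\|q\|\le1$. Then

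$$\frac1{2d-2}\log\frac{|q|}{\sqrt{\tau_1}}\in\mathcal A(z-1,\kappa).$$

By Lemma 9, its value at $R$ is at most $F(\kappa)=0$. Hence $E_{\tau_1}((z-1)^{2d-2},R)\le\sqrt{\tau_1}$. The quantity (1) is continuous in a monic polynomial of fixed degree. So for some $\mu\in(0,1)$, the polynomial $p=(z-\mu)^{d-1}$ satisfies $E_{\tau_1}(p^2,R)\le2\sqrt{\tau_1}$.

The condition on $\Theta$ gives $\beta^2\le\Theta/\sigma_\eta^2$. By (2), either $\tau_1\lesssim\ell$ and there is nothing to prove, or there is a length $\tau\ge\tau_1-O(\ell)$ with $\beta E_\tau(p^2,R)\le1/250$. Suppose a test of this length is valid for $\mathcal S_d$.

Take $\lambda=R$ in (10). Let $(C_1,A_1)$ be an observable single-output pair with characteristic polynomial $p$, and put $M_1=(hC_1,A_1,0)$. Add to $M_1$ a scalar stable mode with pole $1/R$, no probing input, and output matrix $(c/R)h$. In stationarity, the output of this mode has autocovariance

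$$\frac{c^2\sigma_w^2}{R^2-1}\,R^{-|t-t'|}\,hh^\top,$$

which is also the autocovariance of $\bar r$. Its variance is less than $\varepsilon_c^2\sigma_w^2/\varepsilon_a$. After scaling $C_1$ down, the combined loop lies in $\mathcal S_d$, and it stays there under small perturbations of $A_1$.

A Gaussian inherited state of variance $\sigma_w^2/(R^2-1)$ makes the added mode stationary. So the test, applied after adding an independent copy of $\bar r$ to the output, accepts every loop near $M_1$ with probability at least $1-\delta$.

Let $V$ consist of the sequences $(s_th)_t$ with $s$ a real element of $\mathcal V_\tau(p^2)$, and take $g$ from Lemma 11. By Lemma 12, the test accepts $(u,y^{(n)}+g+\bar r)$ with probability at least $1-\delta-o(1)$, where $y^{(n)}$ is the output of $M_1$. By Lemma 11, it accepts the explosive loop formed by $M_1$ and (10) with probability at least $1-\delta-1/10-o(1)$. This exceeds $\delta$ for large $n$, a contradiction. ∎

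### Part 4: Proof of Theorem 5

**Upper bounds.** In (a), observability identifies $V_0$ with the real elements of $\mathcal V_\tau(p)$. By (2), the distance condition of Lemma 10 holds with $D=R^{\tau-m_0}$ for $\tau\ge m_0$. Thus $\tau_\star(\{M\})\le m_0+O(\ell)$.

For small $\varrho$, every loop of $\mathcal U(M,\varrho)$ lies in $\mathcal S_d$. Its masking time is at most $m_0+1$, as we now check. Let $p'$ be its characteristic polynomial. On the compact set $R\le|\lambda|\le3$, use continuity and $E_{m_0+1}(p,\lambda)\ge R>1$. For $|\lambda|\ge3$, use $|p'(\lambda)|\ge2^d\ge\|p'\|$. Proposition 2 now gives $\tau_\star(\mathcal U(M,\varrho))\le2m_0+O(\ell)$.

In (b), the map $g\mapsto g_\tau-Ag_{\tau-1}$ vanishes on $V_0$ and has norm at most $2$. It sends $(\lambda^{t-1}b)_t$ to a vector of norm at least $R^{\tau-2}\|b\|/2$. Lemma 10 with $D=R^{\tau-2}/4$ gives $\tau_\star(\{M\})\lesssim\ell$.

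**Lower bounds.** For the class $\{M\}$ take $V=V_0$, since adding an element of $V_0$ only changes the inherited state. For $\mathcal U(M,\varrho)$ take $V=V(x^\circ)$ and use Lemma 12. In both cases, for any independent random $g\in V$, a valid test accepts $(u,y^{(n)}+g)$ with probability at least $1-\delta-o(1)$.

Suppose that

$$\beta\sqrt\tau\le1/50\quad\text{and}\quad\operatorname{dist}\big((\lambda^{t-1}h)_{t=1}^\tau,V\big)\le1 \tag{12}$$

for some $|\lambda|\ge R$ and some real unit vector $h$. Since $\beta\le1/250$, both bounds of Lemma 11 apply. The test then accepts the explosive loop formed by $M$ and (10) with probability at least $1-\delta-0.11-o(1)>\delta$. So no valid test of length $\tau$ exists. It remains to verify (12) in three cases. In each, its first inequality follows from the hypothesis on $\beta$.

- *Part (a), exact model.* By Definition 3, some $|\lambda|\ge R$ has $E_{m_0-1}(p,\lambda)<1$. Thus (12) holds for $\tau=m_0-1$, and $\tau_\star(\{M\})\ge m_0$.

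- *Part (a), inexact model.* We may assume that $m_0$ exceeds a large absolute multiple of $\ell$. For the same $\lambda$, Lemma 8(ii) gives $E_{2m_0-7}(p^2,\lambda)\lesssim m_0^{3/2}$. By (2), $E_\tau(p^2,\lambda)\le1$ for some $\tau$ with $2m_0-O(\ell)\le\tau\le2m_0$. Choose $x^\circ$ as in Lemma 12 to obtain (12).

- *Part (b).* Let $x^\circ$ be a cyclic vector and $\tau=d+1$. In (11) we have $g_1=x$ and $g_{t+1}-Ag_t=\Delta A^{t-1}x^\circ$ for $1\le t\le d$. The vectors $x^\circ,\dots,A^{d-1}x^\circ$ form a basis, so these quantities can be prescribed freely. Hence $V(x^\circ)$ is the whole space and (12) holds, which gives $\tau_\star(\mathcal U(M,\varrho))\ge d+2$. ∎
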